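\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Question}[Theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\bfA}{\mathbf A}\newcommand{\bfG}{\mathbf G}\newcommand{\bfI}{\mathbf I}
\newcommand{\bfM}{\mathbf M}\newcommand{\bfQ}{\mathbf Q}\newcommand{\bfU}{\mathbf U}
\newcommand{\bfV}{\mathbf V}\newcommand{\bfW}{\mathbf W}\newcommand{\bfX}{\mathbf X}
\newcommand{\bfY}{\mathbf Y}\newcommand{\bfZ}{\mathbf Z}
\newcommand{\bfa}{\mathbf a}\newcommand{\bfb}{\mathbf b}\newcommand{\bfp}{\mathbf p}
\newcommand{\bfv}{\mathbf v}\newcommand{\bfw}{\mathbf w}\newcommand{\bfx}{\mathbf x}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
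\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\E}{\mathbf E}

\title{High-Accuracy John Ellipsoids via Lazy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the John ellipsoid of $n$ points in $d$ dimensions can be computed to spectral accuracy $\eps$ in time $\tilde O(nd^{1.354}\log(1/\eps)) + \poly(d,\log(1/\eps))$, using current bounds on rectangular matrix multiplication. For $n\gg d$, this is less than the $nd^2$ time needed to write down the constraints of the underlying convex program. The best earlier bounds that we know of are at least $nd^2$ even for approximating the volume up to a constant factor. Woodruff and Yasuda \cite{WY2024} sped up John ellipsoid algorithms by postponing the computation of accurate weights. We postpone the checking of the constraints themselves, so that an average point is examined only $\tilde O(d^{0.354})$ times per bit of accuracy. The same algorithm solves general convex programs with many rank one constraints.
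\end{abstract}

\section{Introduction}

Let $\bfA\in\mathbb R^{n\times d}$ have rank $d$ and rows $\bfa_1,\dots,\bfa_n$. The \emph{John ellipsoid} of the polytope $P = \{\bfx:\norm{\bfA\bfx}_\infty\le1\}$ is the ellipsoid $Q^* = \{\bfx:\bfx^\top\bfQ^*\bfx\le1\}$ of largest volume inside $P$. It satisfies $Q^*\subseteq P\subseteq\sqrt d\cdot Q^*$ \cite{Joh1948}, and its polar is the smallest ellipsoid containing the points $\pm\bfa_i$. The matrix $\bfX^* = (\bfQ^*)^{-1}$ solves
\begin{equation}\label{eq:john}
\mbox{maximize }\log\det\bfX\qquad\mbox{subject to }\bfX\succ0,\quad\bfa_i^\top\bfX\bfa_i\le1,\ i\in[n].
\end{equation}
John ellipsoids are used to round convex bodies, to choose statistical experiments, and to build coresets. The monograph \cite{Tod2016} covers these applications and the classical algorithms.

Three notions of approximation are in use. The weakest asks for a \emph{rounding}, that is, an ellipsoid $Q$ with
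\begin{equation}\label{eq:rounding}
(1+\eps)^{-1/2}\cdot Q\subseteq P\subseteq\sqrt d\cdot Q.
\end{equation}
A \emph{volume approximation} is an ellipsoid inside $P$ whose volume is within a $(1+\eps)$ factor of the maximum. A \emph{spectral approximation} is a matrix $\bfQ = (1\pm\eps)\bfQ^*$. For algorithms that depend polynomially on $1/\eps$, the choice among these changes the running time by powers of $d$. We seek a logarithmic dependence, in the regime $n\gg d$.

\subsection{John ellipsoids via repeated scans}

The fast algorithms for \eqref{eq:john} are built from one operation, which we call a \emph{scan}: given a matrix $\bfX$, evaluate $\bfa_i^\top\bfX\bfa_i$ for every $i\in[n]$, exactly or approximately. Cohen, Cousins, Lee, and Yang \cite{CCLY2019} obtain \eqref{eq:rounding} from $O(\eps^{-1}\log(n/d))$ scans. Woodruff and Yasuda \cite{WY2024} make most of these scans crude, and recover the lost accuracy later in batches by fast rectangular matrix multiplication. This brings the amortized cost of a scan to $O(nd)$. It gives $\tilde O(\eps^{-1}nd)$ time for a rounding and $\tilde O(\eps^{-1}nd^2)$ time for a volume approximation.

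Algorithms with a $\log(1/\eps)$ dependence are considerably slower. Interior point methods take $\tilde O(n^{3.5}\log(1/\eps))$ time \cite{Nem1999,Ans2002}. Cutting plane methods \cite{LSW2015,JLSW2020} and Clarkson's algorithm \cite{Cla1995} are linear in $n$, but use about $d^2$ scans, since \eqref{eq:john} has that many variables. The recent work \cite{LYJGH2026} uses $O(d^2\log\log(1/\eps))$ scans on nondegenerate instances, after a setup whose cost depends on the instance. One may also view the constraints of \eqref{eq:john} as $n$ linear inequalities with normals $\bfa_i\bfa_i^\top$. Tall linear programs can be solved in nearly linear time \cite{BLSS2020}, but here the constraint matrix alone has about $nd^2$ entries.

The algorithm of \cite{WY2024} is lazy about \emph{accuracy}, yet each of its iterations still multiplies every row by a vector. Since a scan cannot get any cheaper, it is natural to try to be lazy about the \emph{rows}.

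\begin{Question}\label{q:main}
Can an algorithm leave most rows unchecked in most iterations and still converge to the exact John ellipsoid? In particular, can it reach high accuracy in less time than it takes to form the $n$ matrices $\bfa_i\bfa_i^\top$?
\end{Question}

\subsection{Our results}

We answer Question \ref{q:main} affirmatively. Let $\omega(1,\gamma,1)$ be the exponent of multiplying a $d\times d^\gamma$ matrix by a $d^\gamma\times d$ matrix, and define
\begin{equation}\label{eq:xi}
\xi = \min_{\gamma\in[2/3,1]}\max\{1+\gamma/2,\ \omega(1,\gamma,1)-\gamma\}.
\end{equation}
The recent preprints \cite{Uzn2026,ABZ2026}, which build on \cite{Ope2026}, show that $\omega(1,\gamma,1)\le1+\gamma+1/(4\gamma)$ for $\gamma\ge1/2$. Taking $\gamma = 1/\sqrt2$ gives
\[
\xi\le1+\sqrt2/4<1.354.
\]
The earlier bounds of \cite[Table 1]{WXXZ2024}, interpolated at $\gamma = 0.83$, already give $\xi<1.42$. If $\omega(1,2/3,1) = 2$, then $\xi = 4/3$.

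\begin{Theorem}\label{thm:john}
Fix a constant $\delta>0$. Given $\bfA\in\mathbb R^{n\times d}$ of rank $d$ and $\eps\in(0,1/2)$, there is an algorithm that runs in time
\[
\tilde O(nd^{\xi+\delta}\log(1/\eps))+\poly(d,\log(1/\eps))
\]
and, with probability at least $1-1/n$, returns weights $\bfw\ge0$ with $\sum_i\bfw_i = d$ and $\bfA^\top\bfW\bfA = (1\pm\eps)\bfQ^*$.
\end{Theorem}

The theorem makes no assumption on the conditioning or degeneracy of the instance. Its output gives \eqref{eq:rounding} when run with accuracy $\eps/2$, and a volume approximation when run with accuracy $\Theta(\eps/d)$. For $n\gg d$, it improves on \cite{WY2024} for volume approximation at every $\eps$, and for rounding when $\eps<d^{-0.354}$. For coarser roundings, \cite{WY2024} is faster. The additive polynomial has a large degree, which depends on $\delta$.

\begin{table}[ht]
\caption{Leading terms of the running time for dense matrices with $n\gg d$, up to $\poly\log n$ factors. The cutting plane bound uses Theorem \ref{thm:tall} for each scan.}
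\centering
\begin{tabular}{lll}
\toprule
& Running time & Guarantee\\
\midrule
\cite{Nem1999,Ans2002} & $n^{3.5}\log(1/\eps)$ & all three\\
\cite{LSW2015,JLSW2020} & $nd^{3+\delta}\log(1/\eps)$ & all three\\
\cite{WY2024} & $\eps^{-1}nd$ & rounding\\
\cite{WY2024} & $\eps^{-1}nd^2$ & volume\\
Theorem \ref{thm:john} & $nd^{1.354}\log(1/\eps)$ & all three\\
\bottomrule
\end{tabular}
\end{table}

We use only two features of \eqref{eq:john}: the objective is concave and the constraints have rank one. Let $K_0$ be a convex body of symmetric $d\times d$ matrices. Given $\bfa_i,\bfb_i\in\mathbb R^d$ and $c_i\in\mathbb R$ for $i\in[n]$, define the \emph{slacks} and, for $C\subseteq[n]$, the relaxed feasible region
\[
s_i(\bfX) = c_i-\bfa_i^\top\bfX\bfb_i,\qquad K(C) = \{\bfX\in K_0:s_i(\bfX)\ge0\mbox{ for all }i\in C\}.
\]

\begin{Theorem}\label{thm:general}
Fix a constant $\delta>0$. Let $f:K_0\to[0,1]$ be continuous and concave, and suppose that evaluating $f$ and testing membership in $K_0$ take $\poly(d)$ time. Suppose that we are given $\bfX_0,r,\rho$ such that $\mathcal B(\bfX_0,r)\subseteq K_0\subseteq\mathcal B(\bfX_0,\rho)$ and every $s_i$ is positive on $\mathcal B(\bfX_0,r)$. Let $\eps\in(0,1)$ and $\ell = \log_2(2\rho/(r\eps))$. There is an algorithm that runs in time $\tilde O(nd^{\xi+\delta}\ell)+\poly(d,\ell)$ and, with probability at least $1-1/n$, returns $\bfX\in K([n])$ and a set $C$ of $\poly(d,\ell,\log n)$ rows such that
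\[
f(\bfX)\ge\max_{K(C)}f-\eps.
\]
\end{Theorem}

In particular, this covers semidefinite programs with $n$ rank one inequality constraints. We prove both theorems in Section \ref{sec:fast}. The next two subsections describe the ideas informally, ignoring factors of $d^\delta$ and $\poly\log n$.

\subsubsection{Lazy constraints via averaging}

The algorithm runs in $O(\ell)$ phases. A phase starts at a strictly feasible $\bfX$, chooses matrices $\bfV_1,\dots,\bfV_T$ which we call \emph{targets}, and moves to the midpoint of $\bfX$ and their average. Write $z_i(\bfV) = s_i(\bfV)/s_i(\bfX)$. The new point is safely feasible as long as $z_i(\bfV_t)$ averages to at least $-1/2$ for every $i$. Thus a single target may violate a row badly, provided that the violation does not last. If $[T]$ is cut into $p$ equal intervals, we only need to notice the rows whose average of $z_i$ over some interval is below roughly $-p$. Frequent checks only have to catch large violations.

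Each target approximately minimizes a potential over the constraints noticed so far. The potential contains the entropy of the vector $1+z$, measured on a small uniform sample of the rows. Its minimum only increases as constraints are added, and its range is $O(\log n)$. By the strict convexity of the entropy, the target therefore moves by about $1/p$ in squared Hellinger distance during a typical interval. In units of the threshold $p$, the resulting change in $z$ has squared norm about $n/p^2$, once large entries are truncated.

This means that a large violation stands out in a signed sum of $p^2$ rows. Such a sum is a single $d\times d$ matrix $\sum_i\pm\bfa_i\bfb_i^\top/s_i(\bfX)$, which we prepare at the start of the phase by fast matrix multiplication. A check then costs $nd^2/p^2$. Alternatively we can scan, which costs about $nd$ by the following classical result.

\begin{Theorem}[\cite{LR1983}]\label{thm:tall}
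For every constant $\delta>0$, an $n\times d$ matrix can be multiplied by a $d\times d$ matrix in $O(nd^{1+\delta})+\poly(d)$ time.
\end{Theorem}

The $p$ checks at one scale thus cost $\min\{pnd,\ nd^2/p\}\le nd^{3/2}$, which already answers Question \ref{q:main}.

\subsubsection{Faster checks via sparse updates}

To go below $nd^{3/2}$, we avoid reading all $d^2$ entries of each signed sum. A small Hellinger distance implies a small $\ell_1$ distance. Using $\ell_1$ Lewis weights, we build a dictionary of $\tilde O(d^2)$ matrices in which each change of target has coefficients of small $\ell_1$ norm. We then round these coefficients randomly to a vector with about $d^2/k$ nonzero entries, for a parameter $k$. Apart from a $k/p$ fraction of the rows, which we check directly, the rounding adds no more noise than was already present.

We store the signed sums by their inner products with the dictionary. A scale with $p>k$ intervals then costs $p\cdot(n/p^2)\cdot(d^2/k)\le nd^2/k^2$, plus $ndk$ for the direct checks. The scales with $p\le k$ cost $ndk$ by scanning. These terms balance at $nd^{4/3}$. The remaining cost is that of forming sums of $k^2 = d^\gamma$ rows, which gives the second term in \eqref{eq:xi}.

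Several ingredients come from earlier work. Trading many small matrix products for a few rectangular ones is the theme of \cite{WY2024}. Tracking slacks by heavy hitters at dyadic time scales is central to the interior point method of \cite{BLSS2020}, which is the closest work in technique. We also use constraint sampling \cite{Cla1995}, cuts through approximate centroids \cite{BV2004}, Gibbs measures \cite{KV2006}, the monotone potential of level methods \cite{BN2005}, and Maurey's sparsification \cite{Pis1981}. Our contributions are the averaging scheme, which keeps the targets stable at all time scales at once, and its combination with sparsified sketches.

\subsection{Notation}

We write $\bfW = \diag(\bfw)$, and $\bfY = (1\pm\eps)\bfZ$ for $(1-\eps)\bfZ\preceq\bfY\preceq(1+\eps)\bfZ$. We identify symmetric $d\times d$ matrices with $\mathbb R^D$, $D = d(d+1)/2$, using the trace inner product, and $\mathcal B(\bfX,r)$ is the closed Frobenius ball. For a multiset $S$ of rows, $\avg_S$ is the average over $i\in S$. The notation $\tilde O$ hides $\poly\log n$ factors, and ``with high probability'' means with probability at least $1-n^{-3}$. Time is measured in the real RAM, with unit cost for arithmetic, elementary functions, and random numbers.

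\section{Fast algorithms}\label{sec:fast}

We work in the setting of Theorem \ref{thm:general}. Call a quantity \emph{low order} if it is bounded by a polynomial in $d,\ell,\log n$ that depends only on $\delta$. We may assume that $n\ge(2d\ell)^c$ for a large constant $c$, since otherwise the ellipsoid method \cite{GLS1988} proves the theorem with $C = [n]$. Hence $n$ exceeds every constant and every low order quantity that appears below.

Let $\gamma$ attain the minimum in \eqref{eq:xi}, and let $N = \Theta(d^3(\ell+\log n))$ be the bound from Lemma \ref{lem:cuts} below. Let $T = 2^L$ be the least power of two that is at least $dN$, and set
\[
k = \lceil d^{\gamma/2}\rceil,\qquad\lambda = \log n,\qquad\beta = 4dD,\qquad\zeta = \frac1{2L+2},\qquad\eta = \frac1{(dT)^2}.
\]
Note that $d^{1/3}\le k\le d$ and $1/\zeta = O(\log n)$.

We draw one sample of rows for the whole algorithm. A \emph{range} is a set of rows defined by at most three polynomial inequalities of degree at most $4$ in $(\bfa_i,\bfb_i,c_i)$. Ranges have VC dimension $O(d^4)$, so uniform convergence takes the following form.

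\begin{Theorem}[\cite{VC1971,LLS2001}]\label{thm:vc}
Let $S$ consist of $m = O(\eta^{-2}(d^4+\log n))$ independent uniformly random rows. With high probability, the fractions of $S$ and of $[n]$ lying in a range differ by at most $\eta$, simultaneously for all ranges.
\end{Theorem}

We condition on this event. The size $m$ is low order, and so is the cost of any polynomial time computation on $S$.

\subsection{One phase}\label{sec:phase}

A phase takes a matrix $\bfX\in K_0$ whose slacks are all positive, a scale $\mu\in[\eps,1]$, and a set of rows $C\supseteq S$. Define the affine functions
\[
z_i(\bfV) = s_i(\bfV)/s_i(\bfX),\qquad y_i(\bfV) = 1+z_i(\bfV).
\]
On $K(S)$ we have $y_i\ge1$ for $i\in S$, and there we define the convex potential
\[
\psi = \lambda\phi+\lambda^{-3}\avg_S(y_i\log y_i)-\avg_S\log y_i,\qquad\phi(\bfV) = \max\Bigl\{0,\ 1-\frac{f(\bfV)-f(\bfX)}\mu\Bigr\}.
\]
The first term rewards progress, the second keeps the targets stable, and the third keeps the next starting point well centered. Since $y_i(\bfX) = 2$, we have $\psi(\bfX)\le\lambda$. For $y\ge1$ we have $(y/\lambda^3-1)\log y\ge y/\lambda^3-1-3\log\lambda$, as one sees by treating $y\le\lambda^3$ and $y>\lambda^3$ separately. Therefore
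\begin{equation}\label{eq:psi-lower}
\psi\ge\lambda\phi+\lambda^{-3}\avg_Sy_i-1-3\log\lambda\ge-\lambda.
\end{equation}
As $\bfX\in K(C)$, the minimum of $\psi$ over $K(C)$ always lies in $[-\lambda,\lambda]$.

Let $\pi_C$ be the probability measure on $K(C)$ with density proportional to $e^{-\beta\psi}$. A \emph{centerpoint} of $\pi_C$ is a point such that every closed halfspace containing it has measure at least $1/4$. The phase is given in Algorithm \ref{alg:phase}. We call every value taken by $\bfV$ a \emph{target}, and every execution of Line \ref{line:cut} a \emph{cut}. For a dyadic interval $I\subseteq[T]$, let $\bar\bfV_I$ be the average of $\bfV_t$ over $t\in I$, and let $\theta_I = \zeta T/|I|$. Sections \ref{sec:find} and \ref{sec:full} show how to implement Lines \ref{line:point} and \ref{line:interval} quickly.

\begin{algorithm}
\caption{One phase with lazy constraints}\label{alg:phase}
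\begin{algorithmic}[1]
\Function{Phase}{$\bfX$, $\mu$, $C$}
\State Let $E = \emptyset$ and let $\bfV$ be a centerpoint of $\pi_C$.
\For{$t = 1$ to $T$}
\State Add to $E$ every row $i$ with $z_i(\bfV)\le-\zeta T$.\label{line:point}
\If{$s_i(\bfV)<0$ for some $i\in E$}\label{line:watch}
\State Add the least such $i$ to $C$, let $\bfV$ be a centerpoint of $\pi_C$, and go to Line \ref{line:point}.\label{line:cut}
\EndIf
\State Let $\bfV_t = \bfV$.
\State For each dyadic $I$ ending at $t$, add to $E$ every row $i$ with $z_i(\bar\bfV_I)\le-\theta_I$.\label{line:interval}
\EndFor
\State\Return $\bfX' = (\bfX+\bar\bfV_{[T]})/2$ and $C$
\EndFunction
\end{algorithmic}
\end{algorithm}

\subsubsection{Centerpoints}

We find centerpoints by sampling.

\begin{Theorem}[\cite{LV2006,LV2007}]\label{thm:sampling}
Let $K\subseteq\mathbb R^D$ be a convex body lying between given concentric balls of radii $r$ and $\rho$. Let $h:K\to[-R,R]$ be convex, where $R\ge2$. Given oracles for $K$ and $h$, one can sample within total variation distance $\delta'$ of the density proportional to $e^{-h}$ using $\poly(D,\log(R\rho/(r\delta')))$ operations and oracle calls.
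\end{Theorem}

Every one-dimensional marginal of an isotropic logconcave measure has density at most $1$, exponentially decaying tails, and mass at least $1/e$ on each side of its mean \cite[Section 5]{LV2007}. By Bernstein's inequality, the mean of $O(D\log n)$ samples is with high probability within distance $0.1$ of the centroid in isotropic position. It is then a centerpoint, since $1/e-0.1>1/4$. We condition on every target being a centerpoint. The rest of Section \ref{sec:phase} is deterministic.

\begin{Lemma}\label{lem:center}
Let $\bfV$ be a centerpoint of $\pi = \pi_C$. Then $\bfV\in K(C)$, and the following hold.
\begin{enumerate}
\item[(a)] $h(\bfV)\le4\E_\pi h$ for every convex $h\ge0$ on $K(C)$.
\item[(b)] $\E_{\bfY\sim\pi}[\psi(\bfY)-\psi((1-u)\bfY+u\bfZ)]\le\frac D\beta\log\frac1{1-u}$ for every $\bfZ\in K(C)$ and $u\in(0,1)$.
\item[(c)] $\psi(\bfV)\le\min_{K(C)}\psi+1/d$ and $\avg_Sy_i(\bfV)\le2\lambda^4$.
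\end{enumerate}
\end{Lemma}
\begin{proof}
The point $\bfV$ is interior to $K(C)$, since otherwise it would lie in a closed halfspace of measure zero. So $h$ has a subgradient at $\bfV$, and $h\ge h(\bfV)$ on a halfspace containing $\bfV$. This gives (a).

For (b), the set $(1-u)K(C)+u\bfZ$ lies in $K(C)$. Changing variables in the integral of $e^{-\beta\psi}$ over this set gives
\[
\E_{\bfY\sim\pi}\exp\bigl(\beta\psi(\bfY)-\beta\psi((1-u)\bfY+u\bfZ)\bigr)\le(1-u)^{-D},
\]
and we apply Jensen's inequality.

By convexity, the left side of (b) is at least $u(\E_\pi\psi-\psi(\bfZ))$. Letting $u\to0$ shows that $\E_\pi\psi\le\min\psi+D/\beta$. Now (a) with $h = \psi-\min\psi$ gives the first part of (c). In particular $\psi(\bfV)\le\lambda+1$, and \eqref{eq:psi-lower} gives the second part.
\end{proof}

\subsubsection{Feasibility and the number of cuts}

\begin{Lemma}\label{lem:feasible}
We have $\bfX'\in K_0$ and $s_i(\bfX')\ge s_i(\bfX)/4$ for every $i\in[n]$.
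\end{Lemma}
\begin{proof}
The first claim holds by convexity. Since $s_i(\bfX') = s_i(\bfX)(1+z_i(\bar\bfV_{[T]}))/2$, it remains to show that $\sum_tz_i(\bfV_t)\ge-T/2$. Let $t$ be the last step with $z_i(\bfV_t)<0$. If there is none, we are done. Otherwise $i$ was not in $E$ when $\bfV_t$ was fixed. By Line \ref{line:point}, $z_i(\bfV_t)>-\zeta T$. The set $[t-1]$ is a disjoint union of at most $L$ dyadic intervals, and by Line \ref{line:interval} the sum over each of them exceeds $-\zeta T$. The total thus exceeds $-(L+1)\zeta T = -T/2$.
\end{proof}

We will run $O(\ell)$ phases starting from $\bfX_0$, so every phase has $s_i(\bfX)\ge2^{-O(\ell)}s_i(\bfX_0)$. Since $s_i$ is affine and positive on $\mathcal B(\bfX_0,r)$, we have $|s_i|\le(1+\rho/r)s_i(\bfX_0)$ on $K_0$. Also $\phi\le1+1/\eps$. Hence $|\psi|\le\Psi$ on $K(S)$ for some $\Psi = 2^{O(\ell)}\lambda$. In particular, Theorem \ref{thm:sampling} finds each centerpoint in low order time as long as $|C|$ is low order.

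\begin{Lemma}\label{lem:cuts}
A phase makes at most $N = O(d^3(\ell+\log n))$ cuts, and $|E|\le(N+1)\eta n$ throughout.
\end{Lemma}
\begin{proof}
Let $\Phi = \int_{K(C)}e^{-\beta\psi}$, with volume normalized so that the unit ball has volume $1$. A cut removes a closed halfspace containing the current centerpoint, so it multiplies $\Phi$ by at most $3/4$. By \eqref{eq:psi-lower}, $\Phi\le e^{\beta\lambda}\rho^D$. On the other hand, $K(C)$ always contains the ball $(1-1/\Psi)\bfX+\mathcal B(\bfX_0,r)/\Psi$, on which $\psi\le\lambda+1$ by convexity. So $\Phi\ge e^{-\beta(\lambda+1)}(r/\Psi)^D$, and the number of cuts is $O(\beta\lambda+D\log(\Psi\rho/r))$.

Each row of $E$ is violated by one of the at most $N+1$ targets. A target violates no row of $S$, so it violates at most $\eta n$ rows by Theorem \ref{thm:vc}.
\end{proof}

\subsubsection{Progress}

We next show that a phase makes constant progress toward any point whose slacks are not much larger on average than those of $\bfX$. It also restores this condition with a factor of two to spare.

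\begin{Lemma}\label{lem:progress}
Let $C$ be the set returned by the phase. Let $\bfZ\in K(C)$ satisfy $|f(\bfZ)-f(\bfX)|\le\mu$ and $\avg_Ss_i(\bfZ)/s_i(\bfX)\le40\lambda$. Then
\[
f(\bfZ)-f(\bfX')\le\frac34\mu\qquad\mbox{and}\qquad\avg_S\frac{s_i(\bfZ)}{s_i(\bfX')}\le20\lambda.
\]
\end{Lemma}
\begin{proof}
Write $\psi = \psi_1-\avg_S\log y_i$, so that $\psi_1$ is convex and nonnegative. We have $\avg_Sy_i(\bfZ)\le41\lambda$, and so $y_i(\bfZ)\le41\lambda m\le n$ for $i\in S$. It follows that
\begin{equation}\label{eq:comparator}
\psi(\bfZ)\le\psi_1(\bfZ)\le\lambda\phi(\bfZ)+1,\qquad\mbox{where }\phi(\bfZ) = 1-\frac{f(\bfZ)-f(\bfX)}\mu\in[0,2].
\end{equation}
Let $\bfV$ be any target, and let $\pi$ be the measure of which it is a centerpoint. The support of $\pi$ contains $\bfZ$. By \eqref{eq:psi-lower}, Lemma \ref{lem:center}(c), and \eqref{eq:comparator},
\[
\lambda\phi(\bfV)-1-3\log\lambda\le\psi(\bfV)\le\lambda\phi(\bfZ)+2.
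\]
Thus $(f(\bfZ)-f(\bfV))/\mu\le\phi(\bfV)-\phi(\bfZ)\le1/2$. The first claim follows from the concavity of $f$.

For the second claim, consider the convex function $h(\bfY) = \avg_Sy_i(\bfZ)/y_i(\bfY)$, and let $\bfY_u = (1-u)\bfY+u\bfZ$. Convexity and $\psi_1\ge0$ give $\psi_1(\bfY)-\psi_1(\bfY_u)\ge-u\psi_1(\bfZ)$. Moreover, uniformly in $\bfY$ as $u\to0$,
\[
\avg_S\log\frac{y_i(\bfY_u)}{y_i(\bfY)} = u(h(\bfY)-1)+o(u).
\]
Dividing Lemma \ref{lem:center}(b) by $u$ and letting $u\to0$, we obtain
\[
\E_\pi h\le1+\psi_1(\bfZ)+D/\beta\le2\lambda+3.
\]
By Lemma \ref{lem:center}(a), $h\le8\lambda+12$ at every target, and hence at $\bar\bfV_{[T]}$. Finally, $s_i(\bfZ)/s_i(\bfX') = 2z_i(\bfZ)/y_i(\bar\bfV_{[T]})$, whose average over $S$ is at most $16\lambda+24\le20\lambda$.
\end{proof}

\subsubsection{Stability of the targets}

Call $\bfV\in K(S)$ \emph{tame} if $\avg_Sy_i(\bfV)\le2\lambda^4$. By Lemma \ref{lem:center}(c), every convex combination of targets is tame. For tame $\bfU$ and $\bfV$, define
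\[
\sigma(\bfU,\bfV) = \avg_S\frac{(y_i(\bfU)-y_i(\bfV))^2}{\max\{y_i(\bfU),y_i(\bfV)\}}\le4\lambda^4.
\]
For a dyadic interval $J$, let $\bfU_J$ be the target held when $J$ begins, and let $\Delta_J\ge0$ be the increase in $\min_{K(C)}\psi$ during $J$.

\begin{Lemma}\label{lem:stable}
If $\bfV$ is a convex combination of targets held during $J$, then $\sigma(\bfU_J,\bfV)\le4\lambda^3(\Delta_J+2/d)$. The sum of $\Delta_J$ over disjoint intervals is at most $2\lambda$.
\end{Lemma}
\begin{proof}
Let $C$ be the set held when $J$ begins, and let $\psi_0 = \min_{K(C)}\psi$. By Lemma \ref{lem:center}(c) and convexity, $\psi(\bfU_J)\le\psi_0+1/d$ and $\psi(\bfV)\le\psi_0+\Delta_J+1/d$. The midpoint of $\bfU_J$ and $\bfV$ lies in $K(C)$, so
\[
\psi(\bfU_J)+\psi(\bfV)-2\psi\bigl((\bfU_J+\bfV)/2\bigr)\le\Delta_J+2/d.
\]
The second derivative of $y\log y$ is $1/y$, and the other terms of $\psi$ are convex. Hence the left side is at least $\sigma(\bfU_J,\bfV)/(4\lambda^3)$. The second claim holds because the minimum is nondecreasing and lies in $[-\lambda,\lambda]$.
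\end{proof}

\subsection{Finding the violated rows}\label{sec:find}

Fix a phase. Let $\bfG_i = -(\bfa_i\bfb_i^\top+\bfb_i\bfa_i^\top)/(2s_i(\bfX))$, so that
\[
z_i(\bfV)-z_i(\bfU) = \ip{\bfG_i,\bfV-\bfU}.
\]
We form $\bfG_i$ only for $i\in S$. By Theorem \ref{thm:tall}, we can evaluate $\ip{\bfG_i,\bfY}$ or $z_i(\bfY)$ on any set $F$ of rows in $O(|F|d^{1+\delta})+\poly(d)$ time.

\subsubsection{A dictionary from Lewis weights}

\begin{Theorem}[$\ell_1$ Lewis weights \cite{Lew1978,CP2015}]\label{thm:lewis}
Given nonzero vectors $\bfv_j$ that span $\mathbb R^D$, one can compute in polynomial time a positive definite $\Gamma$ such that
\[
\frac12\Gamma\preceq\sum_j\frac{\bfv_j\bfv_j^\top}{\norm{\Gamma^{-1/2}\bfv_j}_2}\preceq2\Gamma.
\]
\end{Theorem}

We apply this to the nonzero vectors $\bfG_i/m$ for $i\in S$, together with an orthonormal basis of $\mathbb R^D$ scaled by $1/(dD\rho)$. The basis is included only so that the vectors span. Define
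\[
\norm{\bfY}_S = \sum_j|\ip{\bfv_j,\bfY}|,\qquad\nu_i = \norm{\Gamma^{-1/2}\bfG_i}_2\quad\mbox{for }i\in[n].
\]
For tame $\bfU$ and $\bfV$, Cauchy--Schwarz and $\norm{\bfV-\bfU}_F\le2\rho$ give
\begin{equation}\label{eq:l1}
\norm{\bfV-\bfU}_S\le\sqrt{4\lambda^4\sigma(\bfU,\bfV)}+2/d.
\end{equation}

\begin{Lemma}\label{lem:dictionary}
In low order time, we can draw $m' = O(D\log n)$ matrices $\bfY_1,\dots,\bfY_{m'}$ such that with high probability:
\begin{enumerate}
\item[(a)] $\avg_S\nu_i\le2D$;
\item[(b)] $\sum_l\ip{\bfG_i,\bfY_l}^2\le O(\lambda)\nu_i^2$ for every $i\in[n]$;
\item[(c)] $\avg_S\ip{\bfG_i,\bfY_l}^2/\nu_i\le32$ for every $l$, where $0/0 = 0$.
\end{enumerate}
Furthermore, for each fixed $\bfY$, with high probability we can compute in low order time a vector $\alpha$ with $\bfY = \sum_l\alpha_l\bfY_l$ and $\norm\alpha_1\le2\norm{\bfY}_S$.
\end{Lemma}
\begin{proof}
Apply $\Gamma^{-1/2}$ to the $\bfv_j$ and $\bfG_i$, and $\Gamma^{1/2}$ to the matrices paired with them. This preserves the pairings, so we may assume that $\Gamma = \bfI$. Taking traces in Theorem \ref{thm:lewis} shows that $\Omega = \sum_j\norm{\bfv_j}_2$ lies in $[D/2,2D]$, which gives (a).

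Draw $\bfp_1,\dots,\bfp_{m'}$ independently, each equal to $\bfv_j/\norm{\bfv_j}_2$ with probability $\norm{\bfv_j}_2/\Omega$. Let $\Sigma = \frac\Omega{m'}\sum_l\bfp_l\bfp_l^\top$. Then $\E\Sigma\succeq\bfI/2$, so $\Sigma\succeq\bfI/4$ with high probability by the matrix Chernoff bound. Set
\[
\bfY_l = \Sigma^{-1}\bfp_l,\qquad\alpha_l = \frac\Omega{m'}\ip{\bfp_l,\bfY},
\]
so that $\sum_l\alpha_l\bfY_l = \bfY$. The sum in (b) equals $\frac{m'}\Omega\ip{\bfG_i,\Sigma^{-1}\bfG_i}\le O(\lambda)\nu_i^2$. By Theorem \ref{thm:lewis}, the average in (c) is at most $2\norm{\bfY_l}_2^2\le32$.

Finally, $\E\norm\alpha_1 = \norm\bfY_S$. Theorem \ref{thm:lewis} gives $\norm\bfY_2^2\le2\sum_j\ip{\bfv_j,\bfY}^2/\norm{\bfv_j}_2\le2\norm\bfY_2\norm\bfY_S$. Thus each $|\alpha_l|$ is at most $4D\norm\bfY_S/m'$, and a Chernoff bound gives the last claim.
\end{proof}

\subsubsection{Updating the set of large rows}

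Let $H(\bfV,\theta) = \{i\in[n]:|z_i(\bfV)|\ge\theta\}$. The next lemma computes this set at a new matrix from the corresponding set, with half the threshold, at a nearby matrix.

\begin{Lemma}\label{lem:query}
After preprocessing in time $\tilde O(nd^{\xi+2\delta})$, we can answer the following query. Given tame $\bfU$ and $\bfV$, a threshold $\theta\in[\zeta,T]$, and the set $H(\bfU,\theta)$, return $H(\bfV,2\theta)$ along with the values $z_i(\bfV)$ on it. A query takes time
\[
\tilde O(nd^{1+\delta})\cdot\frac{k+k^2\sigma(\bfU,\bfV)}\theta,
\]
and each fixed query is answered correctly with high probability.
\end{Lemma}
\begin{proof}
\emph{Preprocessing.} Draw the dictionary of Lemma \ref{lem:dictionary}. By the Johnson--Lindenstrauss lemma \cite{JL1984}, $O(\log n)$ scans against matrices of the form $\Gamma^{-1/2}\mathbf g$, for Gaussian $\mathbf g\in\mathbb R^D$, give estimates $\hat\nu_i\in[\nu_i/2,2\nu_i]$ for all $i$ with high probability. Sort the rows by $\hat\nu_i$.

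For each power of two $B\le n/k^2$, build $O(\log n)$ independent copies of a CountSketch with bit tests \cite{CCF2002,CM2005}, as follows. Each row receives an independent random sign and one of $B$ buckets. A bucket has one \emph{counter} for each bit position of the row index and each value of that bit. The counter holds $\bfM = \sum_i\pm\bfG_i$, summed over the rows in the bucket whose index has that bit value. We store $\ip{\bfM,\bfY_l}$ for every counter and every $l$.

For one copy and one bit position, the rows are partitioned among $2B$ counters. We can therefore split them into at most $3n/k^2$ groups of at most $k^2$ rows, each within one counter. The sum over a group is obtained from the product of a $d\times k^2$ and a $k^2\times d$ matrix. So all the matrices $\bfM$ take $\tilde O(nd^{\omega(1,\gamma,1)-\gamma+\delta})$ time. The stored inner products form the product of an $\tilde O(n/k^2)\times D$ and a $D\times m'$ matrix. This takes $\tilde O(nd^{2-\gamma+2\delta})$ time by Theorem \ref{thm:tall}. Since $\omega(1,\gamma,1)\ge2$, the preprocessing bound follows.

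\emph{Answering a query.} Let $\bar\sigma = \sigma(\bfU,\bfV)+1/d$. Let $B$ be the least power of two exceeding a large constant times $\lambda n\bar\sigma/(\zeta\theta)$. If $B>n/k^2$, we scan all rows. Otherwise, set
\[
\nu = D\theta/k,\qquad F = H(\bfU,\theta)\cup\{i:\hat\nu_i\ge\nu\},\qquad\tau = \lambda^5D/k.
\]
Write $\bfV-\bfU = \sum_l\alpha_l\bfY_l$ by Lemma \ref{lem:dictionary}, and let $q = \norm\alpha_1/\tau$. We do the following independently for each copy of the sketch with $B$ buckets.
\begin{enumerate}
\item If $|\alpha_l|\ge q$, let $\tilde\alpha_l = \alpha_l$. Otherwise let $\tilde\alpha_l = q\cdot\mathrm{sign}(\alpha_l)$ with probability $|\alpha_l|/q$, and $\tilde\alpha_l = 0$ with the remaining probability, independently for each $l$. If $\tilde\alpha$ has more than $10\tau$ nonzero entries, skip this copy.
\item Let $\tilde\bfY = \sum_l\tilde\alpha_l\bfY_l$ and $\tilde x_i = \ip{\bfG_i,\tilde\bfY}/\theta$. Compute $\ip{\bfM,\tilde\bfY}/\theta$ for every counter from the stored inner products. Evaluate $\tilde x_i$ on $F$ and subtract these contributions. Each counter is left with the signed sum of $\tilde x_i$ over its rows outside $F$.
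\item Read one \emph{candidate} index from each bucket by choosing, at each bit position, the value whose counter is larger in magnitude.
\end{enumerate}
We evaluate $z_i(\bfV)$ on $F$ and on all candidates, and return those rows with $|z_i(\bfV)|\ge2\theta$.

\emph{Query time.} After clearing the positive denominator $s_i(\bfX)$ and squaring, a bound on $|z_i(\bfU)|$, $\nu_i$, or $|\tilde x_i|$ becomes a polynomial inequality of degree at most $4$. Theorem \ref{thm:vc} therefore applies to such conditions. Markov's inequality on $S$, with tameness and Lemma \ref{lem:dictionary}(a), gives
\[
|F|\le n(2\lambda^4/\theta+4k/\theta+2\eta) = \tilde O(nk/\theta).
\]
Low order terms are at most $n/T\le n/\theta$, so they can be ignored. Without a scan, the query takes $\tilde O(B\tau+(B+|F|)d^{1+\delta})$ time, and $\tau = \tilde O(dk^2)$ because $k\ge d^{1/3}$. With a scan, it takes $O(nd^{1+\delta})\le O(Bk^2d^{1+\delta})$ time. In both cases the time is $\tilde O(d^{1+\delta})(Bk^2+nk/\theta)$. This is the claimed bound, since $k^2/d\le k$.

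\emph{Rounding error.} Let $x_i = (z_i(\bfV)-z_i(\bfU))/\theta$ and $e_i = \tilde x_i-x_i$. The variables $\tilde\alpha_l-\alpha_l$ are independent, with mean zero and variance at most $\min\{q^2,q|\alpha_l|\}$. By \eqref{eq:l1}, $\norm\alpha_1^2 = O(\lambda^4\bar\sigma) = O(\lambda^8)$. Let
\[
R = \{i:|z_i(\bfU)|<\theta\mbox{ and }\nu_i\le2\nu\},
\]
which contains every row outside $F$. For $i\in R$, Lemma \ref{lem:dictionary}(b) gives
\begin{equation}\label{eq:one-row}
\E e_i^2\le O(\lambda)\frac{q^2\nu^2}{\theta^2} = O(\lambda^{-9})\norm\alpha_1^2\le\frac1{100}.
\end{equation}
On average over $S$, Lemma \ref{lem:dictionary}(c) gives
\begin{equation}\label{eq:all-rows}
\E\avg_S\bigl(e_i^2\mathbf 1_{i\in R}\bigr)\le\frac q{\theta^2}\sum_l|\alpha_l|\cdot64\nu = \frac{64\norm\alpha_1^2}{\lambda^5\theta}\le\frac{\bar\sigma}\theta.
\end{equation}

\emph{Total noise.} For $i\in S\cap R$, we have
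\[
\max\{y_i(\bfU),y_i(\bfV)\}\le1+\theta+\theta|x_i|\le(3\theta/\zeta)\max\{1,|x_i|\}.
\]
So the $i$-th term in the definition of $\sigma(\bfU,\bfV)$ is at least $(\zeta\theta/3)\min\{1,x_i^2\}$, and
\begin{equation}\label{eq:true-noise}
\avg_S\bigl(\min\{1,x_i^2\}\mathbf 1_{i\in R}\bigr)\le\frac{3\bar\sigma}{\zeta\theta}.
\end{equation}
Let $\mathcal E = \sum_{i\in R}\min\{1,\tilde x_i^2\}$. Apply Theorem \ref{thm:vc} to the ranges $\{i\in R:\tilde x_i^2>u\}$ and integrate over $u\in(0,1)$. This shows that $\mathcal E/n$ exceeds the corresponding average over $S$ by at most $\eta\le\bar\sigma/\theta$. Since $\min\{1,\tilde x_i^2\}\le2\min\{1,x_i^2\}+2e_i^2$, the bounds \eqref{eq:all-rows} and \eqref{eq:true-noise} give
\begin{equation}\label{eq:energy}
\E\mathcal E\le\frac{9n\bar\sigma}{\zeta\theta}.
\end{equation}

\emph{Correctness.} Every returned row is verified, so it suffices to show that each $i\in H(\bfV,2\theta)\setminus F$ becomes a candidate. Such a row has $|x_i|\ge1$. Consider one copy. By \eqref{eq:one-row}, $|\tilde x_i|\ge1/2$ except with probability $0.04$. The expected number of nonzero entries of $\tilde\alpha$ is at most $\tau$, so the copy is skipped with probability at most $0.1$.

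Now condition on $\tilde\alpha$. Another row $j\notin F$ with $|\tilde x_j|\ge1$ shares the bucket of $i$ with probability at most $\mathcal E/B$. The remaining rows outside $F$ contribute to each counter of that bucket a sum with second moment at most $\mathcal E/B$. By Chebyshev's inequality, the rows other than $i$ contribute less than $1/4$ in magnitude to all $O(\lambda)$ counters of the bucket, except with probability $O(\lambda\mathcal E/B)$. By \eqref{eq:energy} and the choice of $B$, this averages to at most $0.1$.

If none of these failures occurs, then at every bit position the counter containing $i$ has magnitude above $1/4$, and the other has magnitude below $1/4$. So each copy finds $i$ with probability at least $3/4$. The lemma follows from the independence of the copies and a union bound over $i$.
\end{proof}

\subsection{Full algorithm}\label{sec:full}

We first combine Lemmas \ref{lem:stable} and \ref{lem:query} to bound the cost of a phase.

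\begin{Lemma}\label{lem:time}
If $|C|$ is low order, then Algorithm \ref{alg:phase} can be implemented in time $\tilde O(nd^{\xi+2\delta})$, with failure probability at most $n^{-2}$.
\end{Lemma}
\begin{proof}
The centerpoints take low order time. Line \ref{line:watch} tests each row of $E$ once against each target, which takes $O(N^2\eta nd^2) = O(n)$ time by Lemma \ref{lem:cuts}.

For every dyadic interval $I$, we compute $H(\bfU_I,\theta_I)$ when $I$ begins, handling longer intervals first. We compute $H(\bar\bfV_I,\theta_I)$ when $I$ ends. After each cut at step $t$, we also compute $H(\bfV,\theta_I)$ for $I = \{t\}$. These sets contain all the rows needed in Lines \ref{line:point} and \ref{line:interval}.

There are at most $2k$ intervals with $T/|I|\le k$. For these we scan, at a total cost of $O(nkd^{1+\delta})$. Any other interval $I$ has a parent $J$ with $\theta_I = 2\theta_J$, and we apply Lemma \ref{lem:query} with $\bfU = \bfU_J$ and $\theta = \theta_J$. Consider a level consisting of $p>k/2$ parents, so that $\theta_J = \zeta p$. Apart from cuts, each parent serves four queries. By Lemma \ref{lem:stable}, their total cost is
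\[
\tilde O(nd^{1+\delta})\sum_J\frac{k+k^2(\Delta_J+1/d)}p = \tilde O(nd^{1+\delta})\Bigl(k+\frac{k^2}p+\frac{k^2}d\Bigr) = \tilde O(nkd^{1+\delta}).
\]
There are $O(\log n)$ levels. The queries that follow cuts cost $N\cdot\tilde O(nd^{1+\delta}k^2/T) = \tilde O(nkd^{1+\delta})$ in total, because $T\ge dN$. Since $kd = O(d^\xi)$, the running time follows.

It remains to handle adaptivity. Compare the algorithm with a run that computes every set $H$ by scanning and uses the same random choices for the centerpoints. The queries of that run do not depend on the randomness of Lemma \ref{lem:query}, and the two runs agree until the first incorrect answer. A union bound over the low order number of queries and centerpoints completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Start with $\bfX = \bfX_0$ and $C = S$, and pass the output of each phase to the next. Run $j_0 = \lceil\log_2(\rho/r)\rceil$ phases with $\mu = 1$. Then run phases with $\mu = 1,3/4,(3/4)^2,\dots$ for as long as $\mu>\eps$. There are $O(\ell)$ phases in all. Lemma \ref{lem:feasible} shows that the output is feasible, and Lemma \ref{lem:cuts} shows that $|C|\le m+O(N\ell)$. Lemma \ref{lem:time}, with $\delta$ halved, gives the running time and the success probability.

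Let $\bfZ$ maximize $f$ over $K(C)$ for the final set $C$. Lemma \ref{lem:progress} is deterministic, so it applies in every phase to points of this region. For $0\le j\le j_0$, let
\[
\bfZ_j = \bfX_0+2^{j-j_0}(\bfZ-\bfX_0)\in K(C).
\]
We claim that $\avg_Ss_i(\bfZ_j)/s_i(\bfX)\le40\lambda$ after $j$ phases. For $j = 0$, the reflection $2\bfX_0-\bfZ_0$ lies in $\mathcal B(\bfX_0,r)$, so $s_i(\bfZ_0)\le2s_i(\bfX_0)$. The inductive step follows from Lemma \ref{lem:progress}, because $s_i(\bfZ_{j+1}) = 2s_i(\bfZ_j)-s_i(\bfX_0)\le2s_i(\bfZ_j)$.

After $j_0$ phases, we thus have $\avg_Ss_i(\bfZ)/s_i(\bfX)\le40\lambda$ and $0\le f(\bfZ)-f(\bfX)\le\mu = 1$. By Lemma \ref{lem:progress} and the feasibility of $\bfX$, each later phase preserves both statements while $\mu$ shrinks by a factor of $3/4$. At the end, $f(\bfZ)-f(\bfX)\le\eps$.
\end{proof}

To deduce Theorem \ref{thm:john}, we use the duality between John ellipsoids and optimal designs.

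\begin{Theorem}[\cite{Joh1948,KW1960}; see \cite{Tod2016}]\label{thm:duality}
Let $\bfw^*$ maximize $\log\det(\bfA^\top\bfW\bfA)$ over nonnegative weights with sum $d$. Then $\bfw_i^*\le1$ for all $i$, and the solution of \eqref{eq:john} is $\bfX^* = (\bfA^\top\bfW^*\bfA)^{-1}$.
\end{Theorem}

\begin{proof}[Proof of Theorem \ref{thm:john}]
We start with a standard fact. For $\bfY,\bfZ\succ0$ and $u\le1/4$,
\begin{equation}\label{eq:spectral}
\tr(\bfZ^{-1}\bfY)\le d\quad\mbox{and}\quad\log\det\bfY\ge\log\det\bfZ-u\qquad\Longrightarrow\qquad\bfY = (1\pm2\sqrt u)\bfZ.
\end{equation}
Indeed, the eigenvalues $t_j$ of $\bfZ^{-1}\bfY$ satisfy $\sum_j(t_j-1-\log t_j)\le u$, and each term is nonnegative. Hence $t_j<2$, and in this range $t-1-\log t\ge(t-1)^2/4$.

We compute $\bfA^\top\bfA$ in groups of $k^2$ rows, and use Theorem \ref{thm:tall} to change basis so that $\bfA^\top\bfA = \bfI$. This fits within the time bound and does not affect the weights. Now $\norm{\bfa_i}_2\le1$ and $\tr\bfX^* = \sum_i\bfa_i^\top\bfX^*\bfa_i\le n$, while Theorem \ref{thm:duality} gives $\bfX^*\succeq\bfI$. The hypotheses of Theorem \ref{thm:general} hold for $s_i(\bfX) = 1-\bfa_i^\top\bfX\bfa_i$ and
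\[
K_0 = \{\bfI/4\preceq\bfX\preceq2n\bfI\},\quad f(\bfX) = \frac{\log\det(4\bfX)}{d\log(8n)},\quad\bfX_0 = \bfI/2,\quad r = 1/4,\quad\rho = 2n\sqrt d.
\]
Let $u = (\eps/5)^2$, and apply that theorem with accuracy $u/(d\log(8n))$, so that $\ell = O(\log(n/\eps))$. We obtain a set $C$ such that the maximizer $\bfZ$ of $f$ over $K(C)$ has $\log\det\bfZ\le\log\det\bfX^*+u$. Since $\bfX^*\in K(C)$, first order optimality of $\bfZ$ gives $\tr(\bfZ^{-1}\bfX^*)\le d$. By \eqref{eq:spectral}, $\bfX^* = (1\pm2\eps/5)\bfZ$, or equivalently $\bfZ^{-1} = (1\pm2\eps/5)\bfQ^*$.

In particular, $\bfZ$ is interior to $K_0$, so it solves \eqref{eq:john} for the rows in $C$ alone. By Theorem \ref{thm:duality}, the best weights supported on $C$ have value $\log\det\bfZ^{-1}$. The ellipsoid method finds, in $\poly(|C|,\log(1/u))$ time, weights $\bfw\ge0$ on $C$ with sum $d$ such that $\bfQ = \bfA^\top\bfW\bfA$ has $\log\det\bfQ\ge\log\det\bfZ^{-1}-u$. Also $\tr(\bfZ\bfQ) = \sum_{i\in C}\bfw_i\bfa_i^\top\bfZ\bfa_i\le d$. A second use of \eqref{eq:spectral} gives $\bfQ = (1\pm2\eps/5)\bfZ^{-1}$, and therefore $\bfQ = (1\pm\eps)\bfQ^*$.
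\end{proof}

\section{Future directions}

We have shown that checking constraints lazily gives high-accuracy John ellipsoids in polynomially less than $nd^2$ time. Our analysis stops at $nd^{4/3}$ even with optimal matrix multiplication, and we know of no lower bound beyond the input size.

\begin{Question}
Can Theorem \ref{thm:john} be obtained with $\xi = 1$?
\end{Question}

We have treated every computation on $\poly(d,\log(n/\eps))$ rows as negligible. As a result, the leading term dominates only when $n$ is a large power of $d$. Replacing the logconcave sampler with a faster method for the targets would be a first step toward reducing this requirement.

\begin{Question}
For which $n$ is $o(nd^2)$ time per bit of accuracy possible? Does $n\ge d^3$ suffice?
\end{Question}

Finally, the largest ellipsoid inside a polytope that is not symmetric has an unknown center, so its constraints are not linear in the variables and Theorem \ref{thm:general} does not apply directly.

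\begin{Question}
Can the maximum volume inscribed ellipsoid of a general polytope be computed in the time of Theorem \ref{thm:john}?
\end{Question}

\end{document}
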